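\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
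\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The Sparsest Cut integrality gap without corona decompositions]{The $\sqrt{\log n}$ integrality gap of the Goemans--Linial SDP can be proved without corona decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Naor and Young that the Goemans--Linial relaxation of Sparsest Cut has integrality gap $\Omega(\sqrt{\log n})$. We prove in full their vertical-versus-horizontal isoperimetric inequality on the $5$-dimensional Heisenberg group, and with it the sharp $L_1$ distortion of balls in that group.

The original argument approximates the boundary of a set by intrinsic Lipschitz graphs. We instead average the horizontal gradient of the set at increasing scales. The total mass lost in this process is at most the perimeter, and where little mass is lost the gradient is nearly parallel to a single vector $\nu$. In dimension $5$ the vertical direction is the commutator of two directions orthogonal to $\nu$, so an integration by parts bounds the vertical variation of the set. The proof uses no stopping times, Ahlfors regularity, classification of monotone sets or representation theory.
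\end{abstract}

\maketitle

\section{Introduction}

An instance of the \emph{Sparsest Cut Problem} on $n$ vertices is a pair of symmetric matrices $C,D\in M_n([0,\infty))$, the capacities and the demands. Its value is
\[
\mathsf{OPT}(C,D)\eqdef\min_{A\subseteq\{1,\ldots,n\}}\frac{\sum_{i,j}C_{ij}|\1_A(i)-\1_A(j)|}{\sum_{i,j}D_{ij}|\1_A(i)-\1_A(j)|}.
\]
Here and below, ratios with zero denominator are disregarded. Goemans and Linial proposed to approximate this value by a semidefinite program, whose integrality gap we denote by $\rho_\GL(n)$. Khot and Vishnoi~\cite{KV15} showed that $\rho_\GL(n)$ is unbounded, and Cheeger, Kleiner and Naor~\cite{CKN} showed that it grows at least as a small power of $\log n$. The following theorem is due to Naor and Young~\cite{NY17,NY18}.\footnote{We write $a\lesssim b$ if $a$ is at most a universal constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. According to context, $|\cdot|$ is the Euclidean norm, cardinality or Lebesgue measure.} It is sharp by work of Chang, Naor and Ren~\cite{CNR}, which improved on~\cite{ALN}.

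\begin{thm}\label{thm:gap}
For every $n\ge 2$ we have $\rho_\GL(n)\gtrsim\sqrt{\log n}$.
\end{thm}

As far as we know, the only previous proof is the one in~\cite{NY18}, which develops a theory of quantitative rectifiability in the Heisenberg group. We keep the example of~\cite{NY18} and the inequality to be proved, and we replace that theory by three elementary lemmas. Nothing beyond textbook analysis is assumed. Section~\ref{sec:history} compares the two proofs and records the sources of the ideas used here.

\subsection{The semidefinite program}
A semi-metric $\delta$ has \emph{negative type} if it is a squared Hilbertian distance, that is, if $\delta(i,j)=\|v_i-v_j\|^2$ for some vectors $v_i$ in a Hilbert space. The Goemans--Linial relaxation and its integrality gap are
\[
\mathsf{SDP}(C,D)\eqdef\inf_{\delta\text{ of negative type}}\frac{\sum_{i,j}C_{ij}\delta(i,j)}{\sum_{i,j}D_{ij}\delta(i,j)},
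\qquad
\rho_\GL(n)\eqdef\sup_{C,D}\frac{\mathsf{OPT}(C,D)}{\mathsf{SDP}(C,D)}.
\]

\subsection{Heisenberg balls and their distortion}
Put $J(x_1,x_2,x_3,x_4)=(-x_3,-x_4,x_1,x_2)$, so that $J$ is orthogonal and $J^2=-I$. The $5$-dimensional Heisenberg group is $\HH=\R^4\times\R$ with the product
\[
(x,z)(y,w)\eqdef\Big(x+y,\ z+w+\frac12\langle Jx,y\rangle\Big).
\]
Its identity is $\0=(0,0)$, the inverse of $p$ is $-p$, and Lebesgue measure is invariant under left and right translations. For $W\in\R^4$ and $s\in\R$ write $W^s=(sW,0)$ and $Z^s=(0,s)$. The elements $Z^s$ are central. The dilations $\s_r(x,z)=(rx,r^2z)$ are automorphisms. The gauge
\[
\|(x,z)\|\eqdef\max\big\{|x|,\sqrt{|z|}\big\}
\]
satisfies $\|pq\|\le\|p\|+\|q\|$, so $d(p,q)=\|p^{-1}q\|$ is a left-invariant metric. Its closed balls $B(p,r)$ have measure $r^6|B_1|$, where $B_r=B(\0,r)$.

Let $X_1,\ldots,X_4$ be the standard basis of $\R^4$. The discrete Heisenberg group $\HH_\Z$ is the subgroup generated by $S=\{X_1^{\pm1},\ldots,X_4^{\pm1}\}$. The map $(x,z)\mapsto(x,z+\frac12(x_1x_3+x_2x_4))$ identifies it with the model on $\Z^5$ used in~\cite{NY17}. Let $d_W$ be the word metric of $S$, and let $\cB_R\subseteq\HH_\Z$ be its closed ball of radius $R$ about $\0$. The relation $[X_1^a,X_3^b]=Z^{ab}$ gives the standard estimates
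\begin{equation}\label{eq:word}
d\le d_W\le\gamma d\quad\text{on }\HH_\Z,\qquad\qquad |\cB_R|\asymp R^6\quad\text{for }R\ge1,
\end{equation}
where $\gamma\ge 1$ is a universal constant. We write $c_1(\cdot)$ for the least bi-Lipschitz distortion of an embedding into $L_1$.

\begin{thm}[\cite{NY17,NY18}]\label{thm:dist}
For every $R\ge2$ we have $c_1(\cB_R,d_W)\asymp\sqrt{\log R}$. Moreover, suppose that $R\ge 8\gamma$, that $\omega:[1,\infty)\to[0,\infty)$ is nondecreasing, and that $f:\cB_R\to L_1$ satisfies $\omega(d_W(g,h))\le\|f(g)-f(h)\|_1\le d_W(g,h)$ for all distinct $g,h\in\cB_R$. Then
\begin{equation}\label{eq:compression}
\int_1^{R/(8\gamma)}\frac{\omega(s)^2}{s^3}\ud s\lesssim1.
\end{equation}
\end{thm}

\subsection{Vertical and horizontal boundaries}
Both theorems follow from an inequality that was conjectured in~\cite{LafN} and proved in~\cite{NY18}.

\begin{defn}
For $\Omega\subseteq\HH_\Z$ and $t\in\N$, consider the pairs $(g,h)\in\Omega\times(\HH_\Z\setminus\Omega)$. Those with $g^{-1}h\in S$ form the \emph{horizontal boundary} $\partial_\hh\Omega$. Those with $g^{-1}h\in\{Z^t,Z^{-t}\}$ form the \emph{$t$-vertical boundary} $\partial^t_\vv\Omega$.
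\end{defn}

\begin{thm}\label{thm:iso}
For every $\Omega\subseteq\HH_\Z$,
\[
\bigg(\sum_{t=1}^\infty\frac{|\partial_\vv^t\Omega|^2}{t^2}\bigg)^{\frac12}\lesssim|\partial_\hh\Omega|.
\]
\end{thm}

Our contribution is the proof of Theorem~\ref{thm:iso}. The deductions in the next subsection are known in substance, and we include them so that the whole argument can be checked in one place.

\subsection{From the isoperimetric inequality to the integrality gap}
We need the following result of Lee and Naor~\cite{LN06}.

\begin{lem}\label{lem:neg}
For every $\beta\in(0,1)$ there is a squared Hilbertian distance $\delta_\beta$ on $\HH$ with $(1-\beta)d^{2\beta}\lesssim\delta_\beta\lesssim d^{2\beta}$. Moreover, $\delta_{1/2}$ is a metric.
\end{lem}

\begin{proof}
Put $\zeta(x,z)=|x|^2+4iz$ and $\delta_\beta(p,q)=\re\big(\zeta(p^{-1}q)^\beta\big)$. The two-sided bound holds because $|\zeta(p)|\asymp\|p\|^2$, $\re\zeta\ge0$ and $\cos(\pi\beta/2)\ge1-\beta$. The form $H(x,y)=\langle x,y\rangle+i\langle Jx,y\rangle$ is the Hermitian product of $\R^4\cong\mathbb C^2$, and for $p=(x,z)$ and $q=(y,w)$ we have
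\begin{equation}\label{eq:zeta}
\zeta(p^{-1}q)=\overline{\zeta(p)}+\zeta(q)-2H(x,y).
\end{equation}
By Schur's product theorem, the kernel $e^{-\lambda\zeta(p^{-1}q)}$ is therefore positive semidefinite for $\lambda>0$. It equals $1$ on the diagonal, so $1-\re e^{-\lambda\zeta(p^{-1}q)}$ is a squared Hilbertian distance. The same is true of $\delta_\beta$, because $\zeta^\beta=c_\beta\int_0^\infty(1-e^{-\lambda\zeta})\lambda^{-1-\beta}\ud\lambda$ with $c_\beta>0$.

By~\eqref{eq:zeta}, the function $\sqrt{|\zeta|}$ is subadditive on $\HH$. So is $|x|$, and hence so is $\re\sqrt\zeta=\sqrt{(|\zeta|+|x|^2)/2}$. Thus $\delta_{1/2}$ is a metric.
\end{proof}

Assume Theorem~\ref{thm:iso}. Every finitely supported $F:\HH_\Z\to L_1$ then satisfies
\begin{equation}\label{eq:global}
\bigg(\sum_{t=1}^\infty\frac1{t^2}\Big(\sum_{h\in\HH_\Z}\|F(hZ^t)-F(h)\|_1\Big)^2\bigg)^{\frac12}\lesssim\sum_{h\in\HH_\Z}\sum_{\sigma\in S}\|F(h\sigma)-F(h)\|_1.
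\end{equation}
To see this, apply the theorem to the sets $\{h:F(h)(\xi)>a\}$, integrate over $\xi$ and $a\in\R$, and use Minkowski's inequality.

It suffices to treat $R\ge8\gamma$. Put $T=\lfloor(R/(4\gamma))^2\rfloor$, so that $hZ^t\in\cB_{R/2}$ whenever $h\in\cB_{R/4}$ and $1\le t\le T$. Let $\chi:\HH_\Z\to[0,1]$ be a $(2/R)$-Lipschitz function that equals $1$ on $\cB_{R/2}$ and vanishes off $\cB_R$. Given $f:\cB_R\to L_1$, apply~\eqref{eq:global} to $F=\chi\cdot(f-f(\0))$. This gives
\begin{multline}\label{eq:local}
\bigg(\sum_{t=1}^T\frac1{t^2}\Big(\sum_{h\in\cB_{R/4}}\|f(hZ^t)-f(h)\|_1\Big)^2\bigg)^{\frac12}\\
\lesssim\sum_{\substack{g,h\in\cB_R\\ d_W(g,h)=1}}\|f(g)-f(h)\|_1+\frac1R\sum_{h\in\cB_R}\|f(h)-f(\0)\|_1.
\end{multline}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
For $f$ as in the statement, the right side of~\eqref{eq:local} is $O(R^6)$. Since $d_W(h,hZ^t)\ge\sqrt t$, we get $\sum_{t\le T}\omega(\sqrt t)^2/t^2\lesssim1$. This implies~\eqref{eq:compression}, because $\omega$ is nondecreasing and $\sqrt T\ge R/(8\gamma)$. Taking $\omega$ to be linear gives $c_1(\cB_R,d_W)\gtrsim\sqrt{\log R}$.

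Conversely, if $\beta=1-1/\log R$ then $d^\beta\asymp d_W$ on $\cB_R$. So Lemma~\ref{lem:neg} embeds $\cB_R$ into Hilbert space, and hence into $L_1$, with distortion $O(\sqrt{\log R})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that $n$ is large. Choose $R\asymp n^{1/6}$ with $|\cB_R|\le n$. The vertices are the points of $\cB_R$, padded with vertices that carry no capacity or demand. Define $C$ and $D$ by requiring that, for every semi-metric $\delta$,
\begin{align*}
\sum_{g,h}C_{gh}\delta(g,h)&=\sum_{\substack{g,h\in\cB_R\\ d_W(g,h)=1}}\delta(g,h)+\frac1R\sum_{h\in\cB_R}\delta(\0,h),\\
\sum_{g,h}D_{gh}\delta(g,h)&=\sum_{t=1}^T\frac1{t^{3/2}}\sum_{h\in\cB_{R/4}}\delta(h,hZ^t).
\end{align*}
Cauchy--Schwarz and~\eqref{eq:local} with $f=\1_A$ give $\mathsf{OPT}(C,D)\gtrsim(\sum_{t\le T}1/t)^{-1/2}\asymp1/\sqrt{\log R}$. For the negative type metric $\delta_{1/2}\asymp d_W$, with the padding vertices placed at $\0$, the first sum is $\lesssim R^6$ and the second is $\gtrsim R^6\log R$. Hence $\mathsf{SDP}(C,D)\lesssim1/\log R$.
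\end{proof}

\subsection{Outline of the proof of Theorem~\ref{thm:iso}}
As in~\cite{NY18}, we work in the continuous group.

\subsubsection{The continuous statement}
For $i\in\{1,\ldots,4\}$ let $V_i=\{(x,z):x_i=0\}$. The map $(v,s)\mapsto vX_i^s$ is a measure-preserving bijection from $V_i\times\R$ to $\HH$. We call $s\mapsto vX_i^s$ an \emph{$X_i$-line}, and we measure families of such lines by Lebesgue measure on $V_i$.

Let $E\subseteq\HH$ be a Borel set. If $s\mapsto\1_E(vX_i^s)$ agrees almost everywhere with a step function having finitely many jumps, let $\mathsf j_i(v)$ be the number of jumps, that is, of points where the one-sided limits differ. Otherwise let $\mathsf j_i(v)=\infty$. Put
\[
\Per(E)\eqdef\sum_{i=1}^4\int_{V_i}\mathsf j_i(v)\ud v.
\]

\begin{thm}\label{thm:cont}
Every Borel set $E\subseteq\HH$ satisfies
\[
\int_0^\infty\frac{|E\sd EZ^t|^2}{t^2}\ud t\lesssim\Per(E)^2.
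\]
\end{thm}

\begin{rem}\label{rem:lines}
An $X_i$-line that meets $B(p,r)$ spends time at least $r$ in $B(p,2r)$, so these lines have measure $O(r^5)$. Every jump occurs at a point of $\partial E$. Covering $\partial E$ by small balls and using Fatou's lemma, we get $\Per(E)\lesssim\mathcal H^5(\partial E)$, where $\mathcal H^5$ is Hausdorff measure for $d$. Thus Theorem~\ref{thm:cont} also contains the continuous inequality of~\cite{NY17}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:iso} from Theorem~\ref{thm:cont}]
Assume that $|\partial_\hh\Omega|<\infty$, and let $Q=[0,1)^5$. The cells $hQ$, for $h\in\HH_\Z$, are convex, satisfy $hQ\subseteq B(h,2)$, and partition $\HH$. Put $E=\bigcup_{h\in\Omega}hQ$. For $t\in\N$ and $a\in[0,1]$,
\[
|E\sd EZ^{t+a}|=(1-a)|\partial_\vv^t\Omega|+a|\partial_\vv^{t+1}\Omega|.
\]
Hence $\sum_t|\partial^t_\vv\Omega|^2/t^2\lesssim\int_0^\infty|E\sd EZ^t|^2t^{-2}\ud t$, and it remains to show that $\Per(E)\lesssim|\partial_\hh\Omega|$.

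A jump on an $X_i$-line is an endpoint of the intersection of that line with a cell $hQ\subseteq E$ that touches a cell outside $E$. By~\eqref{eq:word}, such an $h$ is within bounded word distance of an edge of $\partial_\hh\Omega$, so there are $O(|\partial_\hh\Omega|)$ such cells. Since $X_i$-lines are straight, each cell accounts for at most two jumps on any line. The lines that meet a given cell have measure $O(1)$ by Remark~\ref{rem:lines}.
\end{proof}

\subsubsection{Two multiscale quantities}
From now on $\Per(E)<\infty$. We identify $W\in\R^4$ with the left-invariant vector field $Wu(p)=\frac{\mathrm d}{\mathrm ds}u(pW^s)|_{s=0}$, which depends linearly on $W$. For $\Theta:\HH\to\R^4$ put $\dv\Theta=\sum_iX_i\Theta_i$. Integration along lines gives $|\int_E\dv\Theta|\le\Per(E)\|\Theta\|_\infty$ for smooth compactly supported $\Theta$. So there is an $\R^4$-valued measure $\mu$, of total variation $\|\mu\|\le\Per(E)$, such that
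\begin{equation}\label{eq:parts}
\int_E\dv\Theta=\int_\HH\langle\Theta,\mathrm d\mu\rangle.
\end{equation}
This identity extends to continuous compactly supported $\Theta$ whose distributional divergence is in $L_1$. Indeed, one can mollify $\Theta$ by averaging its left translates, and this commutes with $\dv$.

The first quantity measures, in a weak norm, how far $\mu$ is from being parallel to one vector on a ball.

\begin{defn}
For a unit vector $\nu\in\R^4$, let $\cT(p,r,\nu)$ be the set of maps $\Theta:\HH\to\nu^\perp$ that vanish off $B(p,r)$ and satisfy $|\Theta(q)|\le1$ and $|\Theta(q)-\Theta(q')|\le\sqrt{d(q,q')/r}$ for all $q,q'\in\HH$. Put
\[
\alpha(p,r)\eqdef\inf_{|\nu|=1}\ \sup_{\Theta\in\cT(p,r,\nu)}\Big|\int_\HH\langle\Theta,\mathrm d\mu\rangle\Big|,
\qquad
\overline\alpha(r)\eqdef\frac1{r^6}\int_\HH\alpha(p,r)\ud p.
\]
\end{defn}

For fixed $\nu$ the supremum is continuous in $(p,r)$, so $\alpha$ is upper semicontinuous and in particular measurable.

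For the second quantity, call the segment between two consecutive jumps on a line a \emph{run}. Let $N_r\subseteq\HH$ be the union of all runs of length at most $r$, over all $X_i$-lines and all $i$. We will show that
\begin{equation}\label{eq:plan}
\frac{|E\sd EZ^{r^2}|}{r}\lesssim\overline\alpha(Kr)+\frac{|N_{6r}|}{r}\qquad\text{for all }r>0,
\end{equation}
where $K$ is a universal constant, and that both terms on the right have norm $O(\Per(E))$ in $L_2(\mathrm dr/r)$. Theorem~\ref{thm:cont} then follows by substituting $t=r^2$.

The bound on $\overline\alpha$ is Lemma~\ref{lem:square}. It holds for every vector measure, and its exponent $2$ comes from the Pythagorean theorem. To prove~\eqref{eq:plan} we use Lemma~\ref{lem:line}, which says that, apart from short runs, the size of $\1_E-\1_{EZ}$ is detected by a test function $\psi$ that is Lipschitz along one family of lines. Lemma~\ref{lem:div} writes $\psi-\psi(\cdot\,Z)$ as the divergence of a H\"older field orthogonal to $\nu$, to which~\eqref{eq:parts} applies.

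\section{Proof of Theorem~\ref{thm:cont}}

\subsection{A square function estimate for vector measures}

\begin{lem}\label{lem:square}
Every finite $\R^4$-valued Borel measure $\mu$ on $\HH$ satisfies
\[
\int_0^\infty\overline\alpha(r)^2\,\frac{\mathrm dr}{r}\lesssim\|\mu\|^2.
\]
\end{lem}

\begin{proof}
Fix $r_0>0$ and put $r_k=4^kr_0$. It suffices to prove that $\sum_{k\ge0}\overline\alpha(r_k)^2\lesssim\|\mu\|^2$, since we can then integrate against $\mathrm dr_0/r_0$ over $[\e,4\e]$ and let $\e\to0$.

Let $h_0,h_1,\ldots$ be independent random points, with $h_j$ uniform in $B_{r_j}$. The operator $A_ju(p)=\E\, u(ph_j)$ averages $u$ over $B(p,r_j)$. It has a symmetric kernel, and it acts on measures as well as on functions. Define functions $\mu_j:\HH\to\R^4$ and their masses by
\[
\mu_0=A_0\mu,\qquad\mu_{j+1}=A_{j+1}\mu_j,\qquad m_j=\int_\HH|\mu_j|.
\]
Then $\|\mu\|\ge m_0\ge m_1\ge\cdots\ge0$.

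Fix $k\ge0$. Let $\nu(p)=\mu_{k+1}(p)/|\mu_{k+1}(p)|$, with $\nu(p)=X_1$ if $\mu_{k+1}(p)=0$. Let $\Pi_p$ be the orthogonal projection of $\R^4$ onto $\nu(p)^\perp$. We claim that for $0\le j\le k$,
\begin{equation}\label{eq:deficit}
\frac1{r_k^6}\int_\HH\int_{B(p,2r_k)}|\Pi_p\mu_j(q)|\ud q\ud p\lesssim\sqrt{\|\mu\|(m_j-m_{k+1})}.
\end{equation}
Put $h=h_{k+1}h_k\cdots h_{j+1}$, so that $\mu_{k+1}(p)=\E\,\mu_j(ph)$. We have $\|h_k\cdots h_{j+1}\|\le\frac43r_k$. So, conditionally on $h_k,\ldots,h_{j+1}$, the point $h$ is uniform in a right translate of $B_{4r_k}$ that contains $B_{2r_k}$. The left side of~\eqref{eq:deficit} is therefore at most a constant multiple of $\int\E|\Pi_p\mu_j(ph)|\ud p$. Now
\[
\int_\HH\E|\mu_j(ph)|\ud p=m_j,\qquad\int_\HH\E\langle\nu(p),\mu_j(ph)\rangle\ud p=m_{k+1},
\]
and every $w\in\R^4$ satisfies
\[
|\Pi_pw|^2=|w|^2-\langle\nu(p),w\rangle^2\le2|w|\big(|w|-\langle\nu(p),w\rangle\big).
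\]
By Cauchy--Schwarz, $\int\E|\Pi_p\mu_j(ph)|\ud p\le\sqrt{2m_j(m_j-m_{k+1})}$. This proves~\eqref{eq:deficit}.

Next let $\Theta\in\cT(p,r_k,\nu(p))$. By the symmetry of the $A_j$ we have the telescoping identity
\[
\int\langle\Theta,\mathrm d\mu\rangle=\int\langle\Theta-A_0\Theta,\mathrm d\mu\rangle+\sum_{j=0}^{k-1}\int\langle\Theta-A_{j+1}\Theta,\mu_j\rangle+\int\langle\Theta,\mu_k\rangle.
\]
For $j\le k$ the field $\Theta-A_j\Theta$ takes values in $\nu(p)^\perp$, vanishes off $B(p,2r_k)$, and is bounded by $\sqrt{r_j/r_k}=2^{j-k}$. Hence
\[
\alpha(p,r_k)\le2^{-k}|\mu|\big(B(p,2r_k)\big)+2\sum_{j=0}^k2^{j-k}\int_{B(p,2r_k)}|\Pi_p\mu_j(q)|\ud q.
\]
Integrate over $p$, apply~\eqref{eq:deficit}, and use Cauchy--Schwarz in $j$. The result is
\[
\overline\alpha(r_k)^2\lesssim4^{-k}\|\mu\|^2+\|\mu\|\sum_{j=0}^k2^{j-k}(m_j-m_{k+1}).
\]
For each $\ell\ge0$ the sum $\sum_{j\ge0}(m_j-m_{j+\ell+1})$ telescopes and is at most $(\ell+1)\|\mu\|$. Summing over $k$, with $\ell=k-j$, gives
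\[
\sum_{k=0}^\infty\overline\alpha(r_k)^2\lesssim\|\mu\|^2+\|\mu\|^2\sum_{\ell=0}^\infty\frac{\ell+1}{2^\ell}\lesssim\|\mu\|^2.\qedhere
\]
\end{proof}

\subsection{Vertical differences as divergences}
The next lemma is the only step that would fail in the $3$-dimensional Heisenberg group.

\begin{lem}\label{lem:div}
There is a universal constant $K\ge1$ with the following property. Let $\nu,X\in\R^4$ be unit vectors with $|\langle\nu,X\rangle|\ge\frac12$. Let $\psi:\HH\to[-1,1]$ be a Borel function that vanishes off $B_5$ and satisfies $|\psi(pX^s)-\psi(p)|\le2|s|$ for all $p\in\HH$ and $s\in\R$. Then there is a field $\Theta$ with $\Theta/K\in\cT(\0,K,\nu)$ such that, as distributions,
\[
\dv\Theta=\psi-\psi(\cdot\,Z).
\]
\end{lem}

\begin{proof}
\emph{Step 1: the subgroup orthogonal to $\nu$.}
Let $V=\nu^\perp\times\R$, which is a normal subgroup of $\HH$. Choose a unit vector $W_1$ orthogonal to $\nu$ and $J\nu$, and put $W_2=JW_1$ and $W_3=J\nu$. Then $W_1,W_2,W_3$ is an orthonormal basis of $\nu^\perp$. In the corresponding coordinates $(y_1,y_2,y_3,z)$ on $V$, these vector fields are
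\[
W_1=\partial_1-\tfrac12y_2\partial_z,\qquad W_2=\partial_2+\tfrac12y_1\partial_z,\qquad W_3=\partial_3.
\]
For $\theta=\sum_l\theta^lW_l:V\to\nu^\perp$ write $\dv\theta=\sum_lW_l\theta^l$.

Every $u\in C_c^\infty(V)$ with $\int_Vu=0$ equals $\dv\theta$ for some $\theta\in C_c^\infty(V;\nu^\perp)$. Indeed, $u$ is the Euclidean divergence of a smooth compactly supported field. By the formulas above it can therefore be written as $\sum_lW_la_l+\partial_zb$ with $a_l,b\in C_c^\infty(V)$, and
\begin{equation}\label{eq:commutator}
\partial_zb=W_1(W_2b)-W_2(W_1b).
\end{equation}

For a function or field $u$ on $V$ put $u_\e=\e^{-5}u\circ\s_{1/\e}$. This rescaling preserves integrals over $V$. Fix $\varphi\in C_c^\infty(V)$ with $\int_V\varphi=1$, and fix $\theta,\eta\in C_c^\infty(V;\nu^\perp)$ such that
\[
\dv\theta=\varphi_{1/2}-\varphi,\qquad\dv\eta=\varphi-\varphi(\cdot\,Z).
\]
We make these choices once, in the coordinates $(y,z)$, so no constant below depends on $\nu$.

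\smallskip
\emph{Step 2: smoothing $\psi$ along $V$ makes it Lipschitz on $\HH$.}
For a smooth compactly supported function or field $u$ on $V$, and for $p\in\HH$, define
\[
\psi*u(p)=\int_V\psi(pv^{-1})u(v)\ud v.
\]
A change of variable gives $(\psi*u)(pw)=\big(\psi*u(\cdot\,w)\big)(p)$ for $w\in V$. In particular $\dv(\psi*u)=\psi*\dv u$ for fields $u:V\to\nu^\perp$. We claim that for $u\in\{\theta,\eta\}$, $\e\in(0,1]$ and $p,h\in\HH$,
\begin{equation}\label{eq:lip}
|\psi*u_\e(p)|\lesssim1,\qquad|\psi*u_\e(ph)-\psi*u_\e(p)|\lesssim\min\Big\{1,\frac{\|h\|}{\e}\Big\}.
\end{equation}

The first bound is clear, so for the second we may assume that $\|h\|\le\e$. Write $h=(x,z)$ and put $s=\langle x,\nu\rangle/\langle X,\nu\rangle$. Then $|s|\le2\|h\|$ and $X^{-s}h\in V$. The map $v\mapsto X^{-s}vh=(X^{-s}vX^s)(X^{-s}h)$ is a shear followed by a right translation, so it is a measure-preserving bijection of $V$. Substituting it in the integral gives
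\[
\psi*u_\e(ph)=\int_V\psi(pv^{-1}X^s)\,u_\e(X^{-s}vh)\ud v.
\]
Using the hypotheses on $\psi$ and then rescaling, we get
\[
|\psi*u_\e(ph)-\psi*u_\e(p)|\le2|s|\int_V|u|+\int_V\big|u\big(X^{-s/\e}\,v\,\s_{1/\e}(h)\big)-u(v)\big|\ud v.
\]
The points $X^{-s/\e}$ and $\s_{1/\e}(h)$ have Euclidean norm at most $2\|h\|/\e\le2$. Since $u$ is smooth and compactly supported and the group law is polynomial, the last integrand vanishes off a fixed bounded set and is $O(\|h\|/\e)$ on it. This proves~\eqref{eq:lip}.

\smallskip
\emph{Step 3: summing over scales.}
Put
\[
\Xi=\sum_{j=0}^\infty2^{-j}\,\psi*\theta_{2^{-j}}.
\]
By~\eqref{eq:lip} the series converges uniformly, $|\Xi|\lesssim1$, and
\[
|\Xi(ph)-\Xi(p)|\lesssim\sum_{j=0}^\infty\min\{2^{-j},\|h\|\}\le\sum_{j=0}^\infty\sqrt{2^{-j}\|h\|}\lesssim\sqrt{\|h\|}.
\]
We have $\dv(\e\theta_\e)=(\dv\theta)_\e=\varphi_{\e/2}-\varphi_\e$. Also $\psi*\varphi_\e\to\psi$ in $L_1(\HH)$ as $\e\to0$, by the continuity of translations in $L_1$. The divergences of the terms therefore telescope to $\dv\Xi=\psi-\psi*\varphi$. Finally, put
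\[
\Theta=\Xi-\Xi(\cdot\,Z)+\psi*\eta.
\]
Since $Z$ is central, translation by $Z$ preserves $d$ and commutes with $\dv$. As $\dv(\psi*\eta)=\psi*\varphi-(\psi*\varphi)(\cdot\,Z)$, we obtain $\dv\Theta=\psi-\psi(\cdot\,Z)$. The field $\Theta$ takes values in $\nu^\perp$. Its supremum norm, its $\frac12$-H\"older constant and the radius of its support are bounded by universal constants, as required.
\end{proof}

\subsection{Short runs}
A line has no more runs than jumps, so $|N_r|\le r\Per(E)$. A run of length $\ell$ is counted in $N_r$ only when $r\ge\ell$, and $\int_\ell^\infty\ell r^{-2}\ud r=1$. Hence $\int_0^\infty|N_r|r^{-2}\ud r\le\Per(E)$. Together these two bounds give
\begin{equation}\label{eq:runs}
\int_0^\infty\Big(\frac{|N_r|}{r}\Big)^2\frac{\mathrm dr}{r}\le\Per(E)^2.
\end{equation}

For a step function $u:\R\to\{0,1\}$, let $e(u)$ be the measure of the set of points of $[-3,3]$ that lie in a run of $u$ of length at most $6$. Consider the five tent functions
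\[
\tau_m(s)=\max\{0,1-|s-m|\},\qquad m\in\{-2,\ldots,2\}.
\]
Each has integral $1$, and $\1_{[-1,1]}\le\sum_m\tau_m\le\1_{[-3,3]}$.

\begin{lem}\label{lem:line}
Any two step functions $u,w:\R\to\{0,1\}$ satisfy
\[
\int_{-1}^1|u-w|\le2\sum_{m=-2}^2\Big|\int_\R(u-w)\tau_m\Big|+3\big(e(u)+e(w)\big).
\]
\end{lem}

\begin{proof}
Suppose first that $u$ and $w$ are monotone on $(-3,3)$. If they are monotone in the same direction, then $u-w$ does not change sign there. If they are monotone in opposite directions, then $u-w$ is monotone, so its values on $[-1,1]$ lie between $\int(u-w)\tau_{-2}$ and $\int(u-w)\tau_2$. In both cases the inequality holds without its last term.

In general, the points between the first and last jumps of $u$ in $(-3,3)$ lie in runs of length at most $6$. Making $u$ constant between those two jumps makes it monotone on $(-3,3)$ and changes it on a set of measure at most $e(u)$. Do the same to $w$, and apply the triangle inequality.
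\end{proof}

\subsection{Completion of the proof}

\begin{prop}\label{prop:local}
For every $p\in\HH$ and $r>0$,
\[
\big|(E\sd EZ^{r^2})\cap B(p,r)\big|\lesssim r\,\alpha(p,Kr)+|N_{6r}\cap B(p,6r)|.
\]
\end{prop}

\begin{proof}
The statement is invariant under left translations. A dilation by $r$ multiplies volumes by $r^6$ and, by~\eqref{eq:parts}, multiplies $\alpha$ by $r^5$. So we may assume that $p=\0$ and $r=1$.

Let $\nu\in\R^4$ be any unit vector. Choose $i$ such that $X=X_i$ satisfies $|\langle\nu,X\rangle|\ge\frac12$. Put $g=\1_E-\1_{EZ}$. For $v\in V_i$ let $\sigma_m(v)$ be the sign of $\int g(vX^s)\tau_m(s)\ud s$, and define
\[
\psi(vX^s)=\1_{B_2}(v)\sum_{m=-2}^2\sigma_m(v)\tau_m(s)\qquad(v\in V_i,\ s\in\R).
\]
This function satisfies the hypotheses of Lemma~\ref{lem:div}. Let $\Theta$ be the field given by that lemma.

Every point of $B_1$ has the form $vX^s$ with $v\in V_i\cap B_2$ and $|s|\le1$. Apply Lemma~\ref{lem:line} to $u(s)=\1_E(vX^s)$ and $w(s)=\1_E(vZ^{-1}X^s)$, and integrate over $v\in V_i\cap B_2$. The points $vX^s$ and $vZ^{-1}X^s$ lie in $B_6$ when $|s|\le3$, so
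\[
|(E\sd EZ)\cap B_1|\le2\int_\HH g\psi+6|N_6\cap B_6|.
\]
By~\eqref{eq:parts},
\[
\int_\HH g\psi=\int_E\big(\psi-\psi(\cdot\,Z)\big)=\int_E\dv\Theta=\int_\HH\langle\Theta,\mathrm d\mu\rangle
\le K\sup_{\Theta'\in\cT(\0,K,\nu)}\Big|\int_\HH\langle\Theta',\mathrm d\mu\rangle\Big|.
\]
Combine the last two displays and take the infimum over $\nu$.
\end{proof}

Integrating Proposition~\ref{prop:local} over $p\in\HH$ and dividing by $r^7$ gives~\eqref{eq:plan}. By Lemma~\ref{lem:square} and~\eqref{eq:runs},
\[
\int_0^\infty\frac{|E\sd EZ^t|^2}{t^2}\ud t
=2\int_0^\infty\Big(\frac{|E\sd EZ^{r^2}|}{r}\Big)^2\frac{\mathrm dr}r
\lesssim\|\mu\|^2+\Per(E)^2\lesssim\Per(E)^2.
\]
This proves Theorem~\ref{thm:cont}, and hence Theorems~\ref{thm:iso}, \ref{thm:dist} and~\ref{thm:gap}.\qed

\section{Earlier work and further directions}\label{sec:history}

Lee and Naor~\cite{LN06} proposed the Heisenberg group as a source of integrality gaps. Cheeger and Kleiner~\cite{CK10a,CK10b} proved that it has no bi-Lipschitz embedding into $L_1$, bringing sets of finite perimeter and monotonicity along lines into the subject. Their theorem was made quantitative in~\cite{CKN}. Analogues of~\eqref{eq:global} were proved for Hilbert space in~\cite{ANT} and for uniformly convex spaces in~\cite{LafN}. The converse to the criterion~\eqref{eq:compression}, which we do not reprove, is due to Tessera~\cite{Tes}.

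The proof of Theorem~\ref{thm:iso} in~\cite{NY18} has three stages. A set is first decomposed into locally Ahlfors-regular pieces. Each piece then receives a corona decomposition by intrinsic Lipschitz graphs, through a stopping-time construction that relies on the stability of monotone sets. Finally, each graph is sliced into copies of the $3$-dimensional group, where the quadratic inequality of~\cite{ANT} is applied. Related rectifiability results were later obtained in~\cite{FOR,CLY}. The present proof uses none of these three stages, and it does not yield their structural conclusions.

\subsection{Sources of the ideas}
The quantity $|w|-\langle\nu,w\rangle$ in Lemma~\ref{lem:square} is the integrand of De Giorgi's excess. Ayoush, Stolyarov and Wojciechowski~\cite{ASW}, building on Janson~\cite{Jan}, used the facts that the increments of the $L_1$ norms of a vector-valued martingale telescope, and that a small increment forces the martingale difference to be almost parallel to the current value. Stolyarov~\cite{Sto} carried this over to endpoint Sobolev inequalities in $\R^n$. Lemma~\ref{lem:square} is a square-function form of the same principle. Measuring flatness by duality with regular test functions is in the spirit of Tolsa's $\alpha$-numbers~\cite{Tol}.

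The identity~\eqref{eq:commutator} expresses the fact that a vertical hyperplane of $\HH$ contains a $3$-dimensional Heisenberg group. Naor and Young identified this fact as the reason that dimension $5$ is special, and it also underlies the height estimate of~\cite{MV}. Steps~2 and~3 of Lemma~\ref{lem:div} are a regularization along vector fields, of a kind that goes back to H\"ormander~\cite{Hor}. The count of runs in~\eqref{eq:runs} is an elementary version of the bound on total non-monotonicity in~\cite{CKN}. What we believe to be new is the reduction of the vertical perimeter to Lemma~\ref{lem:square} by way of Proposition~\ref{prop:local}.

\subsection{Dimension three}
In the $3$-dimensional Heisenberg group, $\nu^\perp$ is a line and~\eqref{eq:commutator} is unavailable. Theorem~\ref{thm:iso} is false there: Naor and Young~\cite{NY22} showed that the correct exponent is $4$ rather than $2$. Lemmas~\ref{lem:square} and~\ref{lem:line} do not depend on the dimension. We do not know whether a variant of them gives a short proof of that result.

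\subsection{Uniform demands}
Heisenberg groups of fixed dimension cannot give an unbounded gap when all demands are equal; see the discussion in~\cite{NY17}. A recent preprint~\cite{OAI} uses a different construction to obtain a uniform-demand gap of order at least $\sqrt{\log n}/(\log\log n)^3$ along a sequence of sizes $n$. This gives another route to Theorem~\ref{thm:gap} up to an iterated logarithmic factor. It would be interesting to know whether that factor can be removed.

\end{document}
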